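# The Training Cost of SINR-Guaranteed Power Minimization in Large Rayleigh MIMO Networks: A Golden-Ratio Law and an Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

***Abstract*—The over-the-air training needed for signal-to-interference-plus-noise-ratio (SINR)-guaranteed power minimization (SGPM) is determined for large multicell multiuser multiple-input multiple-output (MIMO) networks with reciprocal i.i.d. Rayleigh channels and noiseless pilots. Each cell carries a fixed number of streams, and the total number $T$ of streams tends to infinity at a fixed, large per-stream target $\xi$. The antenna numbers satisfy $\max(M,N)<T<M+N$ with margins $\delta T$. The power budget may range from $3\xi/\delta$, which is of the order of the optimum, to $\xi^{2-\delta}$. When the nodes may pool their observations, the least number of pilot symbols is $\Theta(T\log\log\xi)$, whereas global channel knowledge takes $\Theta(T^2)$. Among protocols with $o(T^2)$ symbols, the least number of forward and backward training phases is $\log_\varphi\log\xi+O(1)$, where $\varphi$ is the golden ratio. The lower bounds cover arbitrary adaptive and superposed pilots, and a secant-type algorithm attains both. Without pooling, the algorithm runs in $O(\log\xi\,\log\log\xi)$ phases with one feedback bit per stream.**

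***Index Terms*—MIMO network, power minimization, forward-backward (FB) iteration, training overhead, interference alignment.**

## I. Introduction

Dense small-cell networks are limited by interference, and guaranteeing a quality of service in them calls for the joint design of precoders, combiners, and transmit powers. A standard formulation is SGPM, which minimizes the total power under an SINR constraint for each user. Joint transceiver design under such constraints is NP-hard in the worst case [2]. The usual remedy is alternating optimization [3], for which convergence to stationary points has been studied in [4].

Centralized methods assume global channel state information (CSI). Its acquisition takes one pilot symbol for every antenna on one side of the network [5]. When the antenna numbers grow with the network, as interference alignment requires [10], [11], this overhead is quadratic in the network size. FB iteration was introduced to avoid it [6], [7]. The base stations (BSs) and users alternately transmit precoded pilots and adapt their filters to what they receive. Low-overhead variants and estimation procedures appear in [8], [9].

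Xiong, Kim, Love, and Perrins [1] combined FB iteration with Jacobi power control to provide SINR guarantees from local CSI. They also pointed out that the coherence time limits the number of iterations. This raises the question of how much training a guarantee actually requires. The convergence arguments in [1], [6] rest on monotonicity and give no iteration count. If that count grew in proportion to the network size, local CSI would save nothing. The Gauss-Newton method in [12] converges quadratically, but only from a starting point near a solution. To our knowledge, no lower bound is known that shows how the cost of adaptive two-way training must grow with the target.

In this paper, we answer the question for large i.i.d. Rayleigh networks that are proper but in which neither side can cancel the interference alone, both by a fixed margin. Pilots are noiseless, the nodes may pool their observations, and the budget lies between a constant multiple of the optimal power and $\xi^{2-\delta}$. We show that the required number of FB iterations does not depend on the network size. With subquadratic training, the attainable target in decibels grows by the factor $\varphi^2\approx2.618$ per iteration, and no protocol has a larger growth rate. We also determine the least number of pilot symbols up to a constant factor. For single-stream users in networks that are improper by a fixed margin, the lower bounds hold without any power limit.

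Several of our tools come from other areas. Conditioning a Gaussian matrix on adaptive queries is standard in message passing [15] and in query complexity [13], [14]. Updates with mutually orthogonal increments were used for spin glasses in [16] and for random equations in [17]. The golden ratio is the classical order of the secant method, and optimal orders for scalar root finding were studied in [18]. The main new step is Lemma 5. It shows that the error with which a protocol can locate an aligned design is at least of the order of the product of what remains unsounded on the two sides.

Section II gives the model and the main theorem. Section III establishes the lower bounds. Section IV describes the algorithm, and Section V analyzes it. Sections VI and VII discuss practical aspects and conclude.

*Notation:* $\|A\|$, $\|A\|_F$, and $s_j(A)$ are the spectral norm, Frobenius norm, and $j$th largest singular value of $A$, and $|A|=(A^*A)^{1/2}$. $P_{\mathcal X}^\perp$ projects onto the orthogonal complement of $\mathcal X$. A standard Gaussian array has i.i.d. $\mathcal{CN}(0,1)$ entries. We write $\varphi=(1+\sqrt5)/2$. The positive constants $c$, $C$, and $\xi_0$ depend only on the parameters $\delta$, $K$, and $d$ below, and $c$ and $C$ may change between occurrences. The symbols $o(\cdot)$ and $\Omega(\cdot)$ and the phrase "with high probability" (w.h.p.) refer to $T\to\infty$ with $\xi$ fixed.

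## II. System Model and Preliminaries

### A. System Model

There are $L$ cells. Each has one BS with $N$ antennas and $K$ users with $M$ antennas, and each user receives $d$ streams. The numbers $K$ and $d$ are fixed, and $T=LKd$. The channel from BS $\ell$ to user $k$ is $H_{k\ell}\in\mathbb C^{M\times N}$. These blocks form a standard Gaussian matrix $H$, whose $k$th block row is $H_k$. The noise power is one.

The combiners $U_k\in\mathbb C^{M\times d}$ and precoders $V_\ell\in\mathbb C^{N\times Kd}$ form block-diagonal matrices $U$ and $V$, each with $T$ columns. The powers are absorbed in $V$, and $V_{[k]}$ denotes the $d$ beams intended for user $k$. With $F=U^*HV$ and $u_i$ the $i$th column of $U$, the SGPM problem is

$$\min_{U,V}\ \|V\|_F^2\quad\text{subject to}\quad \frac{|F_{ii}|^2}{\sum_{j\ne i}|F_{ij}|^2+\|u_i\|^2}\ge\xi,\ \ \forall i. \tag{1}$$

For $d=1$, this is the problem of [1] with a common target. For $d>1$, it guarantees the target on every stream. We write $F^\circ$ for $F$ with its $L$ own-cell blocks, each of size $Kd\times Kd$, set to zero.

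*1) Forward Direction:* In a forward pilot symbol, the BSs transmit any $x\in\mathbb C^{LN}$, and the users observe $Hx$.

*2) Backward Direction:* In a backward pilot symbol, the users transmit any $y\in\mathbb C^{LKM}$, and the BSs observe $H^*y$.

A *protocol* is run by a controller that sees all observations, may randomize, and has unlimited computing power. It chooses pilots adaptively and then outputs $(U,V)$. A *phase* is a batch of symbols in one direction, all chosen before any of their responses is seen. *Sounding* $V$ or $U$ means sending its $T$ columns in one phase. An ordinary FB iteration thus has two phases.

The *state* of a protocol consists of its random seed and its observations so far. Let $\mathcal X$ and $\mathcal Y$ be the spans of the forward and backward pilots already sent. Given the state, $H$ has the law of

$$\widehat H+P_{\mathcal Y}^\perp\,\Gamma\,P_{\mathcal X}^\perp, \tag{2}$$

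where $\widehat H$ is known and $\Gamma$ is standard Gaussian. This follows by induction, because a new symbol reveals the second term in one direction and leaves the orthogonal part independent. In particular, global CSI takes $\min(LN,LKM)$ symbols.

### B. Uniform Properties of the Channel

*Definition 1 (Frame):* A frame is a block-diagonal matrix with the shape of $U$ or $V$ whose nonzero columns are orthonormal.

For frames $U,V$ and block-diagonal matrices $A,B$ of the same shapes, define

$$J_{U,V}(A,B)=T^{-1/2}\,(A^*HV+U^*HB)^\circ. \tag{3}$$

This map is linear in $(A^*,B)$. Put $\beta=(M+N)/T$, $c_0=\delta/20$, and $\lambda_0=c_0^2$, where $\delta\in(0,1/3]$ is fixed.

*Lemma 1:* Let $M,N\le T$. W.h.p., the following statements hold simultaneously for all frames.

(a) Every block satisfies $\|H_{k\ell}\|\le C\sqrt T$, and $\|A^*HB\|_F\le CT\|A\|\|B\|$ for all $A,B$ as in (3).

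(b) If $VQ$ has $p\ge M+\delta T/2$ orthonormal columns, then the matrices $H_kVQ$ have, in total over $k$, $o(T^2)$ singular values below $c_0\sqrt T$. The same holds with the two sides exchanged.

(c) If $\beta\ge1+\delta$ and $U,V$ have rank $T$, then $J_{U,V}J_{U,V}^*$ has $o(T^2)$ eigenvalues below $\lambda_0$.

(d) In the setting of (c), let $f$ be a fixed bounded Lipschitz function with $f(0)=0$ and $0\le f(s)\le s^{-2}$. There are deterministic $\tau_U,\tau_V\ge0$ with $\tau_U+\tau_V\le1/(\beta-1)+o(1)$ such that, if $(A^*,B)$ is centered Gaussian with covariance $f(|J_{U,V}|)/T$, then

$$\sum_k\|\mathbb E A_k^*A_k-\tau_UI\|+\sum_\ell\|\mathbb E B_\ell^*B_\ell-\tau_VI\|=o(T).$$

Here the expectation is over $(A,B)$ only.

*Proof:* See Appendix A.

### C. General Statement of the Result

When $\max(M,N)\ge T$, one side can zero-force alone, and the training need not depend on $\xi$. We therefore consider

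$$\max(M,N)\le(1-\delta)T,\qquad M+N\ge(1+\delta)T. \tag{4}$$

A sequence of protocols *succeeds with budget* $P$ if, w.h.p., its output is feasible for (1) and $\|V\|_F^2\le P$.

*Theorem 1:* Assume (4), and fix $\xi\ge\xi_0$ and $3\xi/\delta\le P\le\xi^{2-\delta}$.

(i) Among protocols with $o(T^2)$ symbols, the least number of phases that permits success with budget $P$ differs from $\log_\varphi\log\xi$ by at most $C$.

(ii) Among all protocols, the least number of symbols lies between $cT\log\log\xi$ and $CT\log\log\xi$.

Theorem 1 follows from Theorems 2 and 3 below.

## III. Limits of FB Training

*Theorem 2:* Fix $\xi\ge\xi_0$, and assume one of the following:

- $\max(M,N)\le(1-\delta)T$, and the budget is $\xi^{2-\delta}$;
- $d=1$, $M+N\le(1-3\delta)T$, and the budget is unlimited.

Then the probability of a feasible output within the budget tends to zero for every protocol that uses

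(a) at most $\log_\varphi\log\xi-C$ phases and $o(T^2)$ symbols, or

(b) at most $cT\log\log\xi$ symbols.

### A. From SINR Guarantees to Alignment

*Definition 2 (Aligned Pair):* A pair of frames is $\epsilon$-aligned if $\operatorname{rank}U\ge N+\delta T$, $\operatorname{rank}V\ge M+\delta T$, and $\|(U^*HV)^\circ\|_F\le\epsilon T$.

*Lemma 2:* Under either assumption of Theorem 2, and on the event of Lemma 1, a feasible output within the budget yields a $C\xi^{-\delta/2}$-aligned pair whose transmit frame lies in the span of the output beams.

*Proof:* See Appendix B.

For a given state and pair of frames, we measure what remains unsounded by

$$\sigma_V(\gamma)=s_{\lceil\gamma T\rceil}(P_{\mathcal X}^\perp V),\qquad \sigma_U(\gamma)=s_{\lceil\gamma T\rceil}(P_{\mathcal Y}^\perp U).$$

For an aligned pair and $\gamma\le\delta$, both quantities start at one. Sounding the output beams makes $\sigma_V$ zero for the pair in Lemma 2. It therefore suffices to bound how quickly they can decrease.

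### B. Localization of Aligned Pairs

*Definition 3 (List):* A list is a set of $e^{o(T^2)}$ frames determined by the state. A frame $\widehat V$ *$(\rho,\theta)$-covers* $V$ if, after at most $\theta T$ columns of $V$ are set to zero, the two frames have the same zero columns and differ by at most $\rho$ in spectral norm. A list covers $V$ if one of its elements does.

In the next three lemmas, $\rho>0$ and $\gamma,\theta\in(0,1)$ are fixed. Each lemma also holds with the two sides exchanged. Lemmas 4 and 5 hold on the event of Lemma 1, outside an event of probability $e^{-\Omega(T^2)}$, simultaneously for all pairs concerned. The constants $C_1,C_2,C_3$ are at least one.

*Lemma 3:* If $\dim\mathcal X=o(T^2)$, there is a set of $e^{o(T^2)}$ frames, depending only on $\mathcal X$, that $(C_1\rho/\gamma,\,C_1\gamma)$-covers every frame $V$ with $\sigma_V(\gamma)\le\rho$.

*Lemma 4:* For every state and list $\mathcal L$, there is a second list with the following property. Suppose that $(U,V)$ is $\rho$-aligned and that $V$ is $(\rho,\delta/8)$-covered by some $\widehat V\in\mathcal L$ with $s_{\lceil\delta T/8\rceil}(P_{\mathcal X}^\perp\widehat V)\le2\rho$. Then the second list $(C_2\rho/\sqrt\theta,\,\theta)$-covers $U$.

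*Lemma 5:* Let $\gamma\le\delta/8$, and consider any state and list. If $(U,V)$ is $\rho$-aligned and the list $(\rho,\gamma/8)$-covers $V$, then

$$\sigma_V(\gamma)\,\sigma_U(\gamma)\le C_3\,\rho\,\gamma^{-3/2}. \tag{5}$$

*Proof:* See Appendix B for Lemmas 3–5.

### C. Proof of Theorem 2

Append to the protocol one phase that sounds its output beams, and let $\epsilon=C\xi^{-\delta/2}$ as in Lemma 2. We show that, w.h.p., every $\epsilon$-aligned pair still has $\sigma_V>0$ at the end.

*1) Number of phases:* Put $\gamma_t=(\delta/8)(8C_1)^{-t}$ and $a_0=b_0=1$. If phase $t+1$ is forward, set

$$a_{t+1}=c_1\gamma_t^3\,a_tb_t,\qquad b_{t+1}=b_t,$$

where $c_1=1/(16C_1^2C_3)$. If it is backward, exchange $a$ and $b$. The number of possible direction sequences is bounded as $T\to\infty$, so adaptive directions only require a union bound.

We claim that after phase $t$, every $\epsilon$-aligned pair satisfies $\sigma_V(\gamma_t)\ge a_t$ and $\sigma_U(\gamma_t)\ge b_t$, as long as $a_t,b_t\ge\epsilon$. Consider a forward phase $t+1$. The bound on $\sigma_U$ persists because $\mathcal Y$ is unchanged.

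The new space $\mathcal X$ is determined by the state *before* this phase. Lemma 3 therefore supplies a list for that earlier state. Any $V$ that violates the new bound is $(\rho,\gamma_t/8)$-covered by this list, with $\rho=8C_1^2a_{t+1}/\gamma_t\ge\epsilon$. Lemma 5, applied in the earlier state, gives

$$a_tb_t\le8C_1^2C_3\,\gamma_t^{-5/2}a_{t+1}\le a_tb_t/2,$$

a contradiction. Backward phases are symmetric, which proves the claim.

Let $E_t=\max(\log(1/a_t),\log(1/b_t))$ and $E_{-1}=0$. A phase changes only one of the two thresholds, so

$$E_{t+1}\le E_t+E_{t-1}+C(t+1).$$

Since $\sum_t(t+1)\varphi^{-t}<\infty$, we obtain $E_t\le C\varphi^t$. If the constant in (a) is large enough, $E_t\le\log(1/\epsilon)$ through the appended phase. This proves (a).

*2) Number of symbols:* Put $\gamma'=\delta/(8C_1)$, $\gamma=\gamma'/4$, and $w=\lfloor\gamma T\rfloor$. Let $a_0=1$ and $a_{i+1}=c_2a_i^2$ for a small constant $c_2$. We claim that after $iw$ symbols, both $\sigma_V(\gamma)$ and $\sigma_U(\gamma)$ are at least $a_i$, as long as $a_i\ge\epsilon$.

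Assume the claim for $i$ and $a_{i+1}\ge\epsilon$, and suppose that $\sigma_V(\gamma')<a_{i+1}$ at that time. By Lemma 3, a list element $\widehat V$ $(\rho,\delta/8)$-covers $V$ with $\rho=C_1a_{i+1}/\gamma'$. It satisfies

$$s_{\lceil\delta T/8\rceil}(P_{\mathcal X}^\perp\widehat V)\le a_{i+1}+\rho\le2\rho.$$

Lemma 4 then gives a list that $(C\rho,\gamma/8)$-covers $U$. Lemma 5 with the sides exchanged yields $a_i^2\le Ca_{i+1}$, which is false for small $c_2$.

Hence $\sigma_V(\gamma')\ge a_{i+1}$, and likewise $\sigma_U(\gamma')\ge a_{i+1}$. The next $w$ symbols change $P_{\mathcal X}^\perp V$ and $P_{\mathcal Y}^\perp U$ by matrices of rank at most $w$. Because $\lceil\gamma T\rceil+w\le\lceil\gamma'T\rceil$, interlacing proves the claim for $i+1$.

Finally, $\log(1/a_i)\le C2^i$. With $n\le cT\log\log\xi$ symbols and $i=\lceil(n+T)/w\rceil$, this is at most $C\sqrt{\log\xi}$ when $c$ is small. It is therefore below $\log(1/\epsilon)$ for $\xi\ge\xi_0$. This proves (b). ∎

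## IV. FB Secant Algorithm

### A. FB Iteration Structure

Inequality (5) suggests an algorithm whose error at each step is the product of the two unsounded parts. Let $(\widehat U,\widehat V)$ be the most recently sounded filters. Suppose that the current filters satisfy $U^s=\widehat U$ or $V^s=\widehat V$. For increments $\Delta U$ and $\Delta V$, the matrices $F_s=(U^s)^*HV^s$ obey

$$F_{s+1}^\circ=F_s^\circ+(\Delta U^*H\widehat V+\widehat U^*H\Delta V)^\circ+Z_{s+1}, \tag{6}$$

$$Z_{s+1}=\big((U^{s+1}-\widehat U)^*H(V^{s+1}-\widehat V)\big)^\circ. \tag{7}$$

The linear term in (6) is known from earlier phases, and sounding either new filter reveals $Z_{s+1}$. We therefore update both sides at every step but sound only one.

Two devices make this work from a cold start. The initial interference is split into $m$ independent pieces, which are cancelled one at a time. Also, each node moves orthogonally to all its previous filters, which keeps the remainders (7) conditionally Gaussian.

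### B. Filter Update

We invert the linear term by a polynomial filter. For an integer $q$, a constant $\Lambda>\lambda_0$, and $0\le\lambda\le\Lambda$, let

$$e(\lambda)=\Pr\Big\{\mathrm{Binomial}(q,\lambda/\Lambda)\le\frac{q\lambda_0}{2\Lambda}\Big\},\qquad p(\lambda)=\frac{1-e(\lambda)}{\lambda}.$$

Both are polynomials, since $e(0)=1$. The Markov and Chernoff inequalities give

$$\lambda p(\lambda)^2\le\min\Big(\frac2{\lambda_0},\frac1\lambda\Big),\qquad e(\lambda)\le\exp\Big(-\frac{q\lambda_0}{8\Lambda}\Big)\ \text{ if }\lambda\ge\lambda_0. \tag{8}$$

The algorithm is stated for $M\ge N$. If $N>M$, the two sides exchange roles in Step 1. All parameters are specified in Appendix C.

**Algorithm 1** FB secant algorithm for SGPM

1. Let $V_\ell^0$ be the first $Kd$ columns of $I_N$, and sound $V^0$. For user $k$ in cell $\ell$, let $U_k^0$ be the orthonormal polar factor of $H_{k\ell}V^0_{[k]}$. Sound $U^0$, and set $(\widehat U,\widehat V)=(U^0,V^0)$.
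2. Draw standard Gaussian $T\times T$ matrices $N_0,\dots,N_{m-1}$ with average $\bar N$. Set $R_s=F_0^\circ/m+(N_s-\bar N)^\circ/\sqrt m$ for $s<m$. Set $R_s=0$ for $s\ge m$, and $Z_0=0$.
3. For $s=0,\dots,S-1$:
   - Form the polar decompositions $\widehat U=\bar U\Sigma_U$ and $\widehat V=\bar V\Sigma_V$, and put $G_s=\Sigma_U^{-1}(R_s+Z_s)\Sigma_V^{-1}$.
   - Let $J_s$ be $J_{\bar U,\bar V}$ composed with the projection onto those pairs whose blocks are orthogonal to all iterates so far of the same node.
   - Compute $(A_s,B_s)=-T^{-1/2}J_s^*\,p(J_sJ_s^*)\,G_s$.
   - Set $U^{s+1}=U^s+A_s\Sigma_U$ and $V^{s+1}=V^s+B_s\Sigma_V$.
   - Sound $V^{s+1}$ if $s$ is even and $U^{s+1}$ otherwise. Compute (7), and then update $(\widehat U,\widehat V)$.
4. Sound $V^S$, and assign the powers by (13).

## V. Convergence Analysis

*Theorem 3:* Assume (4), and fix $\xi\ge\xi_0$. Algorithm 1 uses at most $\log_\varphi\log\xi+C$ phases of $T$ symbols each, with $q\le C\log\xi$. W.h.p., its output is feasible for (1), and its total power is at most

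$$\frac{3\,\xi\,T}{M+N-T}. \tag{9}$$

*Proof:* See Appendix C.

*Remark 1:* A stream of user $k$ in cell $\ell$ needs power at least $\xi/\|H_{k\ell}\|^2$. W.h.p., all blocks satisfy $\|H_{k\ell}\|^2\le(2+o(1))(M+N)$. Hence (9) is at most $(6+o(1))\beta/(\beta-1)$ times the global optimum of (1), even when that optimum is computed with global CSI.

## VI. Practical Aspects

### A. Distributed Implementation

*Corollary 1:* Under the assumptions of Theorem 3, the output of Algorithm 1 can be computed without a controller. This takes $C\log\xi\,\log\log\xi$ phases of $T$ symbols and one feedback bit per stream.

*Proof:* Each user stores its own rows of all $T\times T$ matrices. At each step, one forward phase gives the users $H_k\bar V$, and another gives them their rows of (7). A third phase sends $V^0\Sigma_V$. This reveals $\Sigma_V$ to every user, since each $H_{k\ell}V_\ell^0$ is known and has full column rank.

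It remains to apply $J_sJ_s^*$ to a matrix $W=W^\circ$. The users compute their part of $J_s^*W$ locally and transmit the columns of $\bar UW$. From its own $Kd$ symbols, BS $\ell$ obtains $\sum_kH_{k\ell}^*\bar U_kW_{k\ell}$, which gives its part of $J_s^*W$ after a local projection and scaling. Sounding that part completes the product.

Horner's rule thus evaluates a step in at most $2q+C$ phases, and there are at most $C\log\log\xi$ steps. Each user evaluates the flags in (13) locally and reports them. ∎

### B. Role of the Power Budget

Some power limit is necessary in Theorem 1. Take $K=d=1$ and $M<L\le M+N-1$. Users $M+1,\dots,L$ fix and sound their combiners. Every BS nulls all of these users except its own, which imposes at most $N-1$ constraints, and sounds its beam. Each user $k\le M$ then nulls BSs $1,\dots,k-1$.

The direct gains are nonzero almost surely, and every user is disturbed only by BSs of higher index. Assigning powers in decreasing order of index meets any target after two phases. In these networks, the growth of training with $\xi$ is therefore entirely the price of power efficiency.

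### C. Pilot Noise and Finite Networks

Theorem 2 remains valid with noisy pilots, because a controller can add noise to its own observations. Theorem 3 assumes noiseless pilots, in keeping with the exact local CSI of [1]. Both theorems let the network grow at a fixed target. Their constants have not been optimized, and they do not predict iteration counts in small networks.

## VII. Conclusions

This paper determined the training cost of power-efficient SINR guarantees in large Rayleigh networks satisfying (4). With noiseless pilots and pooled observations, $\Theta(T\log\log\xi)$ symbols are necessary and sufficient. Among protocols with subquadratic training, the optimal number of phases is $\log_\varphi\log\xi+O(1)$. A distributed implementation also needs a number of phases that is independent of the network size. Its optimal dependence on $\xi$, and the additional cost of pilot noise, remain open.

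## Appendix A: Proof of Lemma 1

We use three standard facts.

- A $b$-Lipschitz function of a standard Gaussian array has variance $O(b^2)$. It exceeds its mean by $t$ with probability at most $e^{-t^2/b^2}$ [20].
- The vector of singular values is 1-Lipschitz in the Frobenius norm. For Lipschitz $f$, the map $A\mapsto f(|A|)$ is Lipschitz in that norm with constant at most $\sqrt2\,\mathrm{Lip}(f)$ [21].
- By the Marchenko–Pastur law [19], an $M\times p$ standard Gaussian matrix with $M\le p\le T$ has, in expectation, $o(T)$ singular values below $\sqrt p-\sqrt M-c\sqrt T$.

*1) Part (a):* The bound on the blocks follows from concentration and a union bound. For fixed $A,B$ of norm at most one, $\|A^*HB\|_F$ is 1-Lipschitz in $H$ and has mean at most $T$. The two unit balls have $1/4$-nets of size $e^{CT^2}$, and the supremum is at most twice the maximum over these nets. A union bound proves (a).

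*2) Passing to uniform bounds:* In each remaining part, we define a function $\Psi(\omega,H)$, where $\omega$ consists of the frames and, in (b), the matrix $Q$. It is $O(\sqrt T)$-Lipschitz in $H$, so it exceeds its mean by $T^{7/4}$ with probability $e^{-\Omega(T^{5/2})}$.

On the event $\|H\|_F\le T^3$, the function is Lipschitz in $\omega$ with a constant polynomial in $T$. Since $\omega$ has $O(T^2)$ bounded real coordinates, a net of size $e^{O(T^2\log T)}$ approximates $\Psi$ within one. It therefore suffices to prove $\sup_\omega\mathbb E\Psi=o(T^2)$.

Let $\chi$ equal one on $[0,c_0]$, vanish on $[2c_0,\infty)$, and be linear in between.

*3) Part (b):* We may take $Q$ to be supported on the nonzero columns of $V$. Let $\Psi=\sum_{k,j}\chi(s_j(H_kVQ)/\sqrt T)$. It has at most $T^2$ terms, which gives the required Lipschitz bound. Each $H_kVQ$ is standard Gaussian, and $\sqrt p-\sqrt M\ge\delta\sqrt T/4$. Hence $\mathbb E\Psi=o(T^2)$.

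*4) Part (c):* Let $\Psi=\sum_j\chi(s_j(J))$ with $J=J_{U,V}$. The Lipschitz bound holds because $J$ is linear in $H$ and $\|J\|_F\le C\|H\|_F/\sqrt T$.

To find the limiting spectrum, restrict $J$ to blocks orthogonal to $U$ and $V$. This removes only $O(T)$ columns. Each remaining column is a Gaussian vector with entry variance $1/T$, supported on one row or one column of $F^\circ$. The streams of one node carry copies $x_i=E_iz/\sqrt T$ of the same standard Gaussian vector $z$, where $E_i$ is a coordinate embedding. Different such groups are independent.

For $\eta>0$, put $\mathcal R=(JJ^*+\eta I)^{-1}$ and $g_{1i}=\operatorname{tr}(E_1^*\mathcal RE_i)/T$. Gaussian integration by parts gives

$$\mathbb E[x_1^*\mathcal Rx_1]=\mathbb Eg_{11}-\sum_i\mathbb E[g_{1i}\,x_i^*\mathcal Rx_1].$$

Here $|x_i^*\mathcal Rx_1|\le1$, and each $g_{1i}$ is $O(1/T)$-Lipschitz in $H$. Changing the sign of one stream shows that $\mathbb Eg_{1i}=0$ for $i\ne1$. Permutation symmetry gives $\mathbb Eg_{11}=g:=\mathbb E\operatorname{tr}\mathcal R/T^2$. Thus $\mathbb E[x_1^*\mathcal Rx_1]=g/(1+g)+o(1)$. Summing over the columns yields

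$$1-\eta g=\frac{\beta g}{1+g}+o(1).$$

This is the Stieltjes equation of the Marchenko–Pastur law $\mu_\beta$ supported on $[(\sqrt\beta-1)^2,(\sqrt\beta+1)^2]$. It identifies the limit of the expected spectrum along every subsequence on which $\beta$ converges. Since $\sqrt\beta-1>2c_0$, we have $\mathbb E\Psi=o(T^2)$.

*5) Part (d):* Let $\Psi$ be $T$ times the sum in (d). It involves $O(T^2)$ distinct entries of $f(|J|)$ and is therefore $O(\sqrt T)$-Lipschitz in $H$.

By unitary invariance, the laws of the matrices $\mathbb EA_k^*A_k$ and $\mathbb EB_\ell^*B_\ell$ do not depend on the frames. Sign changes and permutations of streams show that their means over $H$ are $\tau_UI$ and $\tau_VI$. Each entry is $O(1/T)$-Lipschitz in $H$, so $\mathbb E\Psi=O(T)$. Taking traces gives

$$\tau_U+\tau_V=\int f(\sqrt\lambda)\,d\mu_\beta+o(1)\le\int\lambda^{-1}d\mu_\beta+o(1)=\frac1{\beta-1}+o(1).\qquad∎$$

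## Appendix B: Proofs of Lemmas 2–5

*1) Lemma 2:* Let $(U,W)$ be the output, with the columns of $U$ normalized, and let $F=U^*HW$. Put $r_i=|F_{ii}|^2$. Feasibility gives $r_i\ge\xi$ and $\sum_{j\ne i}|F_{ij}|^2\le r_i/\xi$. For $\xi\ge4Kd$, every principal submatrix of $F$ within one cell therefore equals

$$\operatorname{diag}(F_{ii})\,(I+E),\qquad\|E\|\le1/2. \tag{10}$$

In particular, all blocks of $U$ and $W$ have full column rank. By (10) and Lemma 1(a), any set $\mathcal B$ of beams of one BS has squared least singular value at least $\min_{i\in\mathcal B}r_i/(CT)$.

Consider the first assumption of Theorem 2, and let $x=U_kz$ be a unit vector. Equation (10) gives $\|z^*\operatorname{diag}(F_{ii})\|\le C\sqrt T\|W_{[k]}\|$, where $i$ ranges over the streams of user $k$. The inter-cell part of $x^*H_kW$ thus has squared norm at most $CT\|W_{[k]}\|^2/\xi$. Orthonormalizing all blocks of $U$ and $W$ gives frames with

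$$\|(\bar U^*H\bar V)^\circ\|_F^2\le\frac{CT}{\xi}\cdot\frac{CT}{\xi}\,\|W\|_F^2\le C\xi^{-\delta}T^2.$$

Under the second assumption, keep the beams of the $\lceil M+\delta T\rceil$ streams with the largest $r_i$ and the combiners of all other streams. Let $r$ be the least $r_i$ among the retained beams. Each retained row of $F$ has interference energy at most $r/\xi$. Orthonormalizing the retained beams multiplies its inter-cell energy by at most $CT/r$. The total is at most $CT^2/\xi$, and both rank conditions hold. ∎

*2) A covering fact:* Let $\mathcal S$ be a subspace of one node's antenna space. Consider the matrices $V_\ell$ with $r\le Kd$ orthonormal columns and $\|P_{\mathcal S}^\perp V_\ell\|\le\rho$. A maximal subset whose projections onto $\mathcal S$ are $\rho$-separated is a $3\rho$-net of this set. By volume comparison, it has at most $(1+2/\rho)^{2Kd\dim\mathcal S}$ elements.

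There are at most $2^T$ patterns of zero columns. To construct a list, it is therefore enough to provide $e^{o(T^2)}$ choices of node subspaces whose total dimension over the retained nodes is $o(T^2)$.

*3) Lemma 3:* Work in the coordinate space of the nonzero columns of $V$. It has a subspace $\mathcal C$ of codimension less than $\gamma T$ on which $P_{\mathcal X}^\perp V$ has norm at most $\rho$. Let $W$ have $Kd$ independent standard Gaussian columns in $\mathcal C$, and let $W_\ell$ consist of the rows belonging to node $\ell$.

Since $\operatorname{tr}(I-P_{\mathcal C})<\gamma T$, the columns of $W_\ell$ have covariance at least $I/2$ for all but $2\gamma T$ nodes. For such a node, the least singular value of $W_\ell$ is below $\sqrt\gamma$ with probability at most $C\gamma$. By Markov's inequality, some realization has $\|W\|_F^2\le CT$ and has least singular value at least $\sqrt\gamma$ at all but $C\gamma T$ nodes.

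Take a Frobenius $\rho\sqrt T$-net of the matrices with $Kd$ columns in $\mathcal X$ and norm at most $C\sqrt T$. It depends only on $\mathcal X$ and has $e^{o(T^2)}$ elements. The element $X$ nearest to $P_{\mathcal X}VW$ satisfies $\|X-VW\|_F\le C\rho\sqrt T$. Hence $\|X_\ell-V_\ell W_\ell\|\le C\rho/\sqrt\gamma$ at all but $\gamma T$ nodes.

Let $\mathcal S_\ell$ be the range of $X_\ell$, which has dimension at most $Kd$. Then $\|P_{\mathcal S_\ell}^\perp V_\ell\|\le C\rho/\gamma$ outside $C\gamma T$ nodes. The covering fact completes the proof. ∎

*4) Lemma 4:* If $\rho/\sqrt\theta$ exceeds a small constant, the covering fact with zero subspaces suffices. Assume otherwise, and fix an eligible $\widehat V\in\mathcal L$.

Let $Q$ collect the right singular vectors of $P_{\mathcal X}^\perp\widehat V$ that are supported on the nonzero columns of $\widehat V$ and have singular value at most $2\rho$. There are at least $M+3\delta T/4$ of them. Write

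$$H_k\widehat VQ=\widehat H_k\widehat VQ+E_k.$$

By (2), the quantity $(\sum_k\|E_k\|^2)^{1/2}$ is $2\rho$-Lipschitz in $\Gamma$ and has conditional mean at most $C\rho T$. It is therefore at most $C\rho T$ for all eligible $\widehat V$, except with probability $e^{-\Omega(T^2)}$.

Let $\Pi_k$ project onto the kernel of the $Kd$ rows of $Q$ that belong to the cell of user $k$. The matrix $D_k=\widehat H_k\widehat VQ\Pi_k$ is determined by the state and $\widehat V$. Since $\Pi_k$ removes the own-cell terms,

$$\|U_k^*D_k\|\le t_k+\|E_k\|,$$

where $t_k$ is the Frobenius norm of the $k$th block row of $(U^*H\widehat V)^\circ$. Alignment and Lemma 1(a) give $\sum_kt_k^2\le C\rho^2T^2$. After discarding users that carry at most $\theta T$ streams, we have

$$t_k+\|E_k\|\le C\rho\sqrt{T/\theta}\le c_0\sqrt T/2.$$

Let $\mathcal S_k$ be spanned by the left singular vectors of $D_k$ with singular value below $c_0\sqrt T/2$. Every retained user satisfies $\|P_{\mathcal S_k}^\perp U_k\|\le C\rho/\sqrt\theta$. Moreover, $\dim\mathcal S_k$ exceeds the number of singular values of $H_k\widehat VQ$ below $c_0\sqrt T$ by at most $Kd$. By Lemma 1(b), these dimensions sum to $o(T^2)$. The covering fact completes the proof. ∎

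*5) Lemma 5:* Put $j=\lfloor\gamma T/2\rfloor$. For each $\widehat V$ in the list, consider the following hypothetical continuation of the protocol. It sends the forward pilots $\widehat Vz$ for all right singular vectors $z$ of $P_{\mathcal X}^\perp\widehat V$ except the leading $j$.

Let $\mathcal X'$ be the enlarged space. Then $P_{\mathcal X'}^\perp\widehat V$ has rank at most $j$ and retains the leading $j$ singular values. Lemma 4 applies in this extended state with the list $\{\widehat V\}$ and $\theta=\gamma/8$. It gives a list of receive frames with accuracy $\rho'=C\rho/\sqrt\gamma$.

Fix $\widehat U$ in that list, and put $a=s_j(P_{\mathcal X'}^\perp\widehat V)$ and $b=s_j(P_{\mathcal Y}^\perp\widehat U)$. By (2), the matrix $\widehat U^*H\widehat V$ is conditionally Gaussian. Its covariance is a Kronecker product with at least $j^2$ eigenvalues of size at least $a^2b^2$. Deleting the $O(T)$ own-cell entries leaves at least $j^2-O(T)$ such eigenvalues, by interlacing.

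Shifting a centered Gaussian vector cannot increase the probability of a centered ball [22]. A chi-square tail bound therefore gives

$$\|(\widehat U^*H\widehat V)^\circ\|_F\ge abj/2, \tag{11}$$

except with probability $e^{-\Omega(T^2)}$. There are $e^{o(T^2)}$ choices of $\widehat V$ and $\widehat U$, so Lemma 4 and (11) hold for all of them simultaneously.

Now let $\widehat V$ cover $V$, and let $\widehat U$ be the resulting cover of $U$. Interlacing gives $a\ge\sigma_V(\gamma)-\rho$ and $b\ge\sigma_U(\gamma)-\rho'$. By Lemma 1(a), the left side of (11) is at most $C\rho'T$. Hence $ab\le C\rho'/\gamma$. Since $\sigma_V,\sigma_U\le1$, inequality (5) follows. ∎

## Appendix C: Proof of Theorem 3

We treat $M\ge N$. In the other case, the same proof applies with direct gain $\sqrt N$ in place of $\sqrt M$.

*1) Parameters:* Put $\kappa=(4Kd/\lambda_0)^{1/2}$, and let $m\ge256\kappa^4$ be a constant fixed in Part 5. Starting from $h_{-1}=h_{-2}=0$, define

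$$\nu_s=m^{-1/2}\,\mathbf 1_{\{s<m\}}+h_{s-1}(h_{s-1}+h_{s-2}),\qquad h_s=\kappa\nu_s.$$

Induction gives $h_s\le2\kappa/\sqrt m$, so $x_s=2\kappa h_s\le1/4$. For $s\ge m$,

$$x_s=x_{s-1}(x_{s-1}+x_{s-2})/2\le x_{s-1}/4.$$

Thus $x_s\le x_{s-1}x_{s-2}$ for $s>m$. It follows that

$$\nu_{m+j}\le4^{-\varphi^j},\qquad\sum_sh_s^2\le8\kappa^2,\qquad\sum_sh_s^4\le32\kappa^4/m,\qquad\sum_sh_s\le4\kappa\sqrt m.$$

Let $\epsilon=(c_3/\xi)^{1/2}$, with $c_3$ fixed in Part 6. Set

$$S=m+\lceil\log_\varphi\log(1/\epsilon)\rceil,\qquad q=\lceil(8\Lambda/\lambda_0)\log(1/\epsilon)\rceil,$$

with $\Lambda$ fixed in Part 3. Then $\nu_S\le\epsilon$, and $e(\lambda)\le\epsilon$ on $[\lambda_0,\Lambda]$. The algorithm uses $S+3$ phases, as claimed.

*2) Conditional Gaussianity:* The initial filters are independent of the inter-cell channels. Hence the inter-cell entries of $F_0$ are standard Gaussian and are independent of all other components of those channels. A covariance calculation shows that $R_0,\dots,R_{m-1}$ are independent, have entry variance $1/m$, and sum to $F_0^\circ$. The iterations use $F_0^\circ$ only through these matrices. In particular, $G_0$ is independent of $J_0$.

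For $s\ge1$, consider the moment just before the sounding that precedes step $s$. Condition on $U^0$, on $R_0,\dots,R_{s-1}$, and on the earlier inter-cell responses with the component $F_0^\circ$ removed from the channel. These data determine all iterates through $(U^s,V^s)$. As in (2), the parts of the inter-cell channels orthogonal to the sounded filters on both sides are independent and Gaussian.

The matrix $Z_s$ evaluates these parts between two increments. The map $J_s$ uses them only with one argument orthogonal to all iterates of its node, and hence to those increments. Thus $J_s$ is conditionally independent of $(Z_s,R_s)$. Given the past and $J_s$, the matrix $G_s$ is centered Gaussian.

*3) Size of the increments:* We show by induction that, w.h.p., $\|J_s\|^2\le\Lambda$ and $\|A_s\|,\|B_s\|\le h_s$. Orthogonality of the increments makes the Gram matrices of the iterates nondecreasing, so $\Sigma_U,\Sigma_V\succeq I$. The induction hypothesis gives

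$$\|U^s\|^2,\ \|V^s\|^2\le\prod_{j<s}(1+h_j^2)\le e^{8\kappa^2}.$$

To bound $J_s$, write $\widehat V$ as $V^0$ plus the differences between successively sounded precoders. At user $k$, project the inter-cell response to each difference away from the combiners sounded before it. The result is conditionally Gaussian. Except with probability $e^{-cT}$, its norm is at most $C\sqrt T$ times the norm of the difference. The response to $V^0$ obeys the same bound, and neither the further projection in $J_s$ nor multiplication by $\Sigma_V^{-1}$ increases the norm.

The same argument applies at the BSs. Different users act on disjoint rows of $F^\circ$, and different BSs act on disjoint columns. Hence $\|J_s\|\le C(1+\sum_{j\ge0}h_j)$, and we take $\sqrt\Lambda$ to be this constant.

One factor of $Z_s$ is a single increment, and the other is a sum of at most two. By monotonicity of the Gram matrices, their normalized norms are at most $h_{s-1}$ and $h_{s-1}+h_{s-2}$. The covariance of $G_s$ is thus at most $\nu_s^2I$. By (8), the covariance of $(A_s^*,B_s)$ is at most $2\nu_s^2I/(\lambda_0T)$. Each node has at most $KdT$ coordinates. A chi-square bound and a union bound over the nodes now give $\|A_s\|,\|B_s\|\le h_s$.

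*4) Residual interference:* Summing (6) yields

$$F_S^\circ=\sum_{s<S}\Sigma_U^{(s)}\big[e(J_sJ_s^*)G_s\big]\Sigma_V^{(s)}+Z_S, \tag{12}$$

where $\Sigma_U^{(s)},\Sigma_V^{(s)}$ are the factors used at step $s$. The map $J_s$ differs from $J_{\bar U,\bar V}$ by rank $O(T)$. By Lemma 1(c), $J_sJ_s^*$ has $o(T^2)$ eigenvalues below $\lambda_0$.

Split each summand in (12) at this eigenvalue. The upper part is conditionally Gaussian with covariance at most $C\epsilon^2\nu_s^2I$. The lower part has covariance at most $C\nu_s^2I$ and rank $o(T^2)$. Also, $Z_S$ has covariance at most $C\epsilon^2I$.

W.h.p., the sum of $Z_S$ and the upper parts has energy at most $C\epsilon^2T$ in every row. The sum of the lower parts has energy at most $CT$ in every row and $o(T^2)$ in total. Thus every row of $F_S^\circ$ has energy at most $CT$, and all but $o(T)$ rows have energy at most $C\epsilon^2T$.

In addition, for any deterministic $\theta_T\to0$, every set of $\theta_TT$ entries of any row has energy $o(T)$, w.h.p. This follows by applying the chi-square bound to each term of (12), with a union bound over $T\binom{T}{\lceil\theta_TT\rceil}=e^{o(T)}$ sets.

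*5) Filter norms:* We claim that there are deterministic $y_s,z_s\ge1$ such that

$$(U_k^s)^*U_k^s=y_sI+o(1),\qquad(V_\ell^s)^*V_\ell^s=z_sI+o(1)$$

at all but $o(T)$ nodes. This holds at $s=0$ with $y_0=z_0=1$.

Assume the claim through step $s$, and let $\hat y,\hat z$ be the values for the sounded pair. By orthogonality, the Gram matrices of the increments are also asymptotically scalar at these nodes. The covariance of $G_s$ therefore differs from $g_sI$ by $o(T^2)$ in nuclear norm, for a deterministic $g_s$ with

$$0\le g_s\le\frac{\mathbf 1_{\{s<m\}}}{m\hat y\hat z}+h_{s-1}^2(h_{s-1}+h_{s-2})^2+o(1).$$

Apply Lemma 1(d) with $f(t)=t^2p(t^2)^2$ for $t^2\le\Lambda$, and $f(t)=f(\sqrt\Lambda)\Lambda/t^2$ otherwise. Only a bounded number of directions is projected out at each node, so Lemma 1(a) gives $\|J_s-J_{\bar U,\bar V}\|_F=O(\sqrt T)$. Replacing $J_{\bar U,\bar V}$ by $J_s$ thus changes the sum in Lemma 1(d) by $o(T)$. By (8), the nuclear-norm error above also contributes $o(T)$.

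Each node's Gram matrix concentrates about its conditional mean, since it involves $O(T)$ Gaussian coordinates with covariance $O(1/T)$. The claim follows with

$$y_{s+1}=y_s+\hat y\,\tau_Ug_s,\qquad z_{s+1}=z_s+\hat z\,\tau_Vg_s.$$

Hence $y_{s+1}z_{s+1}\le y_sz_s(1+\tau_Ug_s)(1+\tau_Vg_s)$, and $y_sz_s\le(1+h_{s-1}^2)\hat y\hat z+o(1)$. Summing over $s$ and using Part 1 gives

$$y_Sz_S\le1+\tau_U+\tau_V+C/m+o(1),$$

where $C$ does not depend on $m$. Fix $m$ so that $y_Sz_S\le1.2\,\beta/(\beta-1)$ for large $T$.

*6) Power allocation:* Let user $k$ belong to cell $\ell$. Since $(U_k^S)^*U_k^0=I$,

$$(U_k^S)^*H_{k\ell}V^0_{[k]}=|H_{k\ell}V^0_{[k]}|=\sqrt M\,I+O(\sqrt{\log T}),$$

uniformly in $k$, w.h.p. The restriction of $H_{k\ell}$ to the orthogonal complement of $V^0_{[k]}$ is independent of all iterates. Every own-cell block of $F_S$ therefore equals $\sqrt M\,I+O(\sqrt{\log T})$.

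Flag stream $i$ if $\sum_{j\ne i}|(F_S)_{ij}|^2>C_4\epsilon^2T$ or if its combiner has squared norm above $1.05\,y_S$. For a large constant $C_4$, Parts 4 and 5 show that only $o(T)$ streams are flagged. Multiply beam $i$ by $\sqrt{\alpha w_i}$, where

$$\alpha=\frac{1.2\,\xi\,y_S}{M},\qquad w_i=\begin{cases}C_5\,\xi,&\text{if stream } i\text{ is flagged},\\1,&\text{otherwise}.\end{cases} \tag{13}$$

By the last statement of Part 4, the flagged beams add interference $\alpha\cdot o(T)$ to every stream. An unflagged stream therefore receives interference at most $\alpha(C_4\epsilon^2T+o(T))$. Since $M\ge T/2$, this is at most $0.1\,y_S$ when $c_3$ is small. Its SINR is at least $(1.2-o(1))\xi/1.15\ge\xi$.

A flagged stream has signal power at least $\alpha C_5\xi M/2$ and interference plus noise at most $C\alpha T$. It meets the target when $C_5$ is large.

Finally, because $M\ge\beta T/2$, the total power is

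$$\alpha T\,(z_S+o(1))\le(1.44+o(1))\,\frac{\xi T\beta}{M(\beta-1)}\le\frac{3\xi}{\beta-1}=\frac{3\xi T}{M+N-T}.\qquad∎$$
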